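# From Relaxed Alignment to Distribution Alignment via Dimension-Free Regularity of Gaussian Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed alignment bounds the density ratio between data and model, and support alignment only matches their supports. We ask how much the Lipschitz constant of a generator with a Gaussian prior must grow to turn such an alignment into approximate distribution alignment. Our main result is a regularity theorem for optimal transport. If the density of $\mu$ with respect to the standard Gaussian varies by a factor of at most $R>1$, then the Brenier map from the Gaussian to $\mu$ has derivative in $L^r$ for $r=1+c/(\sqrt R\log R)$. The density may be discontinuous, and neither the exponent nor the norm bound depends on the dimension. The gain $r-1$ is optimal up to a factor $O(1+\log R)$. Under symmetric relaxed alignment with ratio $R$, increasing the Lipschitz constant by a factor $\Lambda$ then leaves a total variation error of at most $(CR/\Lambda)^r$. If the data-to-model ratio is only bounded above, by $1+\beta$, the worst-case error over all dimensions is exactly $1-(1+\beta)^{-1/\Lambda}$. Under support alignment alone it is $1$.

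## 1. Introduction

A push-forward generative model maps Gaussian noise to data and is trained to align its output distribution with the data distribution (Goodfellow et al., 2014). Weaker goals have also been proposed. Wu et al. (2019) require only an upper bound on the density ratio. Tong et al. (2021; 2022) make this requirement two-sided, with tolerances $\beta_1$ and $\beta_2$. They obtain a spectrum that runs from distribution alignment at zero tolerance to support alignment at infinite tolerance.

One motivation for relaxing is that exact alignment appears difficult in high dimension. Tong et al. show that the weaker notions do not imply the stronger ones, but this does not say how much easier they are for a model to satisfy. Suppose that a generator achieves relaxed alignment. Does a slightly more expressive generator come close to distribution alignment, or does the remaining step become more expensive as the dimension grows?

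We measure expressiveness by the Lipschitz constant. The question then concerns the regularity of maps that transport a Gaussian to a bounded, possibly very rough, reweighting of itself. Two lines of work come close to it. Sobolev estimates for the Monge–Ampère equation allow rough densities, but their exponents and constants depend on the dimension (Caffarelli, 1990; De Philippis et al., 2013; Schmidt, 2013). Dimension-free Lipschitz and Sobolev estimates require convexity or control of derivatives of the log-density (Caffarelli, 2000; Kolesnikov, 2013; Fathi et al., 2024; Gwóźdź, 2026). Relaxed alignment provides neither.

In this paper we prove a Sobolev estimate for Gaussian optimal transport that allows rough densities and is dimension-free. Its exponent is explicit and nearly optimal. It shows that with two finite tolerances, the total variation error decays strictly faster than the inverse of the Lipschitz factor, at a rate that improves without bound as the tolerances vanish. We also compute the exact worst-case error under an upper bound on the data-to-model ratio, and under support alignment. The proof replaces the covering arguments of the classical theory with an obstacle problem. Related work is discussed in Appendix A, and proofs are in Appendices B and C.

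## 2. Residual error and spectrum of alignment

**Notation** We write $\gamma=\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, $G_\sharp\gamma$ for its pushforward under $G$, and $\mathrm{TV}\in[0,1]$ for total variation distance. The Hilbert–Schmidt norm of a matrix is $\|\cdot\|_{\rm HS}$. The *Brenier map* from $\gamma$ to $\mu$ is the gradient of a convex function that pushes $\gamma$ to $\mu$.

### 2.1. Residual error

Following Tong et al. (2021), distributions $p$ and $q$ are *$(\beta_1,\beta_2)$-aligned* if
$$p\le(1+\beta_1)\,q\qquad\text{and}\qquad q\le(1+\beta_2)\,p .$$
An infinite tolerance replaces the corresponding inequality with inclusion of supports. These conditions describe the zeros of their relaxed transport cost $\mathcal D_W^{\beta_1,\beta_2}$, and $(\infty,\infty)$-alignment is support alignment.

For $\Lambda\ge1$ we define the *residual error*
$$\mathrm{Err}_{\beta_1,\beta_2}(\Lambda)=\sup_{G,\,p}\ \inf_{G'}\ \mathrm{TV}(p,G'_\sharp\gamma).\tag{1}$$
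The supremum is over all $d,n$, all $1$-Lipschitz $G:\mathbb R^d\to\mathbb R^n$, and all $p$ such that $p$ and $G_\sharp\gamma_d$ are $(\beta_1,\beta_2)$-aligned. The infimum is over $\Lambda$-Lipschitz generators with a Gaussian prior of any dimension. By scaling, $\Lambda$ is the factor by which the Lipschitz constant may grow.

Upper bounds reduce to the latent space. Let $q=G_\sharp\gamma$ and $\beta_1<\infty$, and put
$$f=\frac{dp}{dq}\circ G,\qquad \mu=f\gamma.\tag{2}$$
Then $G_\sharp\mu=p$, and $f$ obeys the same bounds as $dp/dq$. Any $F:\mathbb R^d\to\mathbb R^d$ satisfies $\mathrm{TV}(p,(G\circ F)_\sharp\gamma)\le \mathrm{TV}(\mu,F_\sharp\gamma)$.

### 2.2. Asymmetric relaxation and support alignment

At the weak end of the spectrum the residual error can be computed exactly.

**Proposition 2.1.** *For every $\Lambda\ge1$ and finite $\beta>0$,*

1. $\mathrm{Err}_{\beta,\infty}(\Lambda)=1-(1+\beta)^{-1/\Lambda}$;
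2. $\mathrm{Err}_{\infty,\infty}(\Lambda)=1$.

The asymmetric relaxation therefore leaves an error asymptotic to $\log(1+\beta)/\Lambda$, and support alignment gives no dimension-free guarantee. The upper bound in statement 1 is a short consequence of displacement convexity (McCann, 1997). The lower bound shows that extra latent dimensions do not improve it.

## 3. Quantifying regularity under symmetric relaxation

### 3.1. Dimension-free regularity of the Brenier map

A second finite tolerance changes the rate. This follows from our main theorem.

**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Let $d\ge1$, and let $\mu$ and $\gamma_d$ be $(\beta_1,\beta_2)$-aligned, where $R=(1+\beta_1)(1+\beta_2)\in(1,\infty)$. Let $T$ be the Brenier map from $\gamma_d$ to $\mu$, and set*
$$r=1+\frac{c}{\sqrt R\,\log R}.\tag{3}$$
*Then:*

1. *$T\in W^{1,r}_{\rm loc}$, and*
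$$\Big(\int\|\nabla T-I\|_{\rm HS}^r\,d\gamma_d\Big)^{1/r}\le4(2+\log R).$$
2. *For every $\Lambda\ge1$ there is a $\Lambda$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ with*
$$\gamma_d\{F\ne T\}\le(CR/\Lambda)^r.$$

**Remark 3.1.1.** Since $r>1$ for every $R$, statement 1 is a dimension-free Gaussian counterpart of the $W^{2,1+\varepsilon}$ theorem for the Monge–Ampère equation. Since $r\to\infty$ as $R\downarrow1$, it is also a counterpart of Caffarelli's $W^{2,p}$ theorem.

Applying the theorem to the measure (2) gives the consequence for alignment.

**Corollary 3.2.** *Let $R=(1+\beta_1)(1+\beta_2)\in(1,\infty)$, and let $r$ be as in (3). Then $\mathrm{Err}_{\beta_1,\beta_2}(\Lambda)\le(CR/\Lambda)^r$. Moreover, if $p$ and $G_\sharp\gamma$ are $(\beta_1,\beta_2)$-aligned, then $p=(G\circ T)_\sharp\gamma$ exactly, for a map $T$ satisfying statement 1 of Theorem 3.1.*

**Remark 3.2.1.** The optimal log-loss discriminator has logit $\log(dp/dq)$. The hypothesis therefore says that its one-dimensional output lies in an interval of length $\log R$. No regularity of the discriminator is needed.

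### 3.2. Optimality of the exponent

**Proposition 3.3.** *Let $\beta>0$ and $r'>1+2/\beta$. There is a measure on $\mathbb R^2$, $(\beta,\beta)$-aligned with $\gamma_2$, whose Brenier map satisfies $\int\|\nabla T\|_{\rm HS}^{r'}\,d\gamma_2=\infty$.*

Let $r_*(R)$ be the supremum of the exponents for which a dimension-free bound as in statement 1 holds. Then
$$\frac{c}{\sqrt R\log R}\le r_*(R)-1\le\frac{2}{\sqrt R-1}.$$
The two sides agree up to a universal constant as $R\downarrow1$, and up to a factor $O(\log R)$ as $R\to\infty$.

## 4. Lipschitz truncation via an obstacle problem

We now describe the map $F$ in Theorem 3.1. Fix $\mu=f\gamma$ as in the theorem, and put
$$a=(1+\beta_1)^{-1},\qquad b=1+\beta_2,\qquad K=\log(b/a)=\log R.$$

**Gaussian Jacobian** For a function $v$, write $\varphi_v=|x|^2/2+v$ and
$$j_v=\det(\nabla^2\varphi_v)\exp\Big(\frac{|x|^2-|\nabla\varphi_v|^2}{2}\Big).$$
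Derivatives are taken pointwise almost everywhere unless stated otherwise. Let $\mathcal Lv=\Delta v-x\cdot\nabla v$ be the Ornstein–Uhlenbeck operator, with semigroup $P_h$. For a positive definite matrix $A$ and a vector $\xi$, define
$$E(A,\xi)=\operatorname{tr}A-d-\log\det A+|\xi|^2/2\ \ge0 .$$
Wherever $\nabla^2\varphi_v\succ0$, direct expansion gives
$$H_v:=1+\mathcal Lv-\log a=1+E(\nabla^2\varphi_v,\nabla v)+\log(j_v/a).\tag{4}$$

Call $v\in L^2(\gamma)$ a *subsolution* if $\varphi_v$ is finite and convex and $j_v\ge a$ almost everywhere. For a subsolution, (4) shows that the linear expression $\mathcal Lv$ controls the whole Hessian.

Write $T=\nabla\varphi_u$, and abbreviate $j=j_u$ and $H=H_u$. The Monge–Ampère equation reads $j=1/f(T)$, so
$$a\le j\le b,\qquad\int j\,d\gamma=1.\tag{5}$$
Also $\nabla u=T-x\in L^2(\gamma)$, so $u\in L^2(\gamma)$ by the Poincaré inequality. Thus $u$ is a subsolution.

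**Truncation** We raise $u$ just enough to cap $H$ at a level $\tau$. The raised function is built by alternately averaging with $P_h$ and taking the maximum with $u$. Both operations preserve subsolutions.

**Proposition 4.1.** *For every $\tau\ge\tau_0:=2+K$ there is a subsolution $\psi_\tau\ge u$ such that the sets $\Omega_\tau=\{\psi_\tau>u\}$ decrease in $\tau$, and:*

1. *$H_{\psi_\tau}\le\tau$ almost everywhere, with equality almost everywhere on $\Omega_\tau$;*
2. *$F_\tau=\nabla\varphi_{\psi_\tau}$ is $2\tau$-Lipschitz, and $|\nabla\psi_\tau|^2\le2\tau$;*
3. *$F_\tau=T$ and $H\le\tau$ almost everywhere outside $\Omega_\tau$;*
4. *$\int H\,d\gamma\le\tau_0$ and $\int_{\Omega_\tau}H\,d\gamma\le\tau\,\gamma(\Omega_\tau)$.*

**Size of the modified set** It remains to show that $\Omega_\tau$ is small. The main step is that $H$ is comparable to $\tau$ on a definite part of $\Omega_\tau$. This is where the upper bound on $j$ enters.

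**Proposition 4.2.** *Let $\tau\ge\tau_0$ and $s>0$. The set $B\subseteq\Omega_\tau$ on which*
$$-\frac{6H}{s}-K\ \le\ \tau-H\ \le\ \frac{7H}{s}\tag{6}$$
*fails satisfies $\int_Bj\,d\gamma\le2sK\int_{\Omega_\tau}j\,d\gamma$.*

The two propositions give a reverse inequality between the level sets of $H$. Integrating it over $\tau$ yields Theorem 3.1.

## 5. Discussion

The results are existence and regularity statements for Gaussian priors. They do not bound the number of samples or the computation needed to find $F$. Proposition 3.3 concerns the Brenier map only, so other generators may beat the rate in Corollary 3.2. In particular, we do not know whether two finite tolerances allow exact alignment with a dimension-free Lipschitz constant. The logarithmic gap in the bounds on $r_*(R)$ also remains open.

## A. Related work

**Sobolev regularity for rough densities.** Caffarelli (1990) proved interior $W^{2,p}$ estimates when the right side of the Monge–Ampère equation has small oscillation. For a right side bounded above and below, De Philippis & Figalli (2013) proved $W^{2,1}$ regularity, which De Philippis et al. (2013) and Schmidt (2013) improved to $W^{2,1+\varepsilon}$. These are local theorems whose parameters depend on the dimension. Theorem 3.1 is global and specific to Gaussian space. Wang (1995) showed that the exponent must approach $1$ as the oscillation grows. Proposition 3.3 is a quantitative version of that phenomenon, proved with the staircase laminates of Faraco (2003).

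**Dimension-free transport estimates.** Caffarelli (2000) treats log-concave perturbations of the Gaussian. Fathi et al. (2024) treat log-Lipschitz perturbations using a heat flow map, and Gwóźdź (2026) does so for the Brenier map. Kolesnikov (2013) and Bogachev & Kolesnikov (2013) obtain Sobolev bounds from derivatives of the density, such as its Fisher information. Identity (4) and the resulting first-moment bound are familiar from transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002). To our knowledge, no dimension-free bound on a moment of order greater than one was known under density bounds alone.

**Obstacle problems and contact sets.** Capping a Laplacian through an obstacle problem is known as partial balayage (Gustafsson & Sakai, 1994). Ouyang et al. (2026) use an obstacle problem in place of the Calderón–Zygmund decomposition to obtain a dimension-free bound for Riesz transforms. The contact-set argument in Proposition 4.2 is of Alexandrov–Bakelman–Pucci type. Our contribution is to combine these tools, using the fact that the linear obstacle problem preserves the nonlinear constraint $j_v\ge a$.

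**Limits of push-forward models.** Salmona et al. (2022) and Issenhuth et al. (2023) use Gaussian isoperimetry to show that Lipschitz generators place mass between separated modes. The lower bound in Proposition 2.1 uses the same principle, with modes of many different sizes to obtain the exact constant.

## B. Complementary theoretical results

### B.1. Standard facts

For (F1)–(F4), see McCann (1997), Villani (2003, Chapters 2 and 4) and Figalli (2017, Chapter 2).

**(F1)** A convex function is twice differentiable almost everywhere in the interior of its domain. Its distributional Hessian is the pointwise Hessian plus a positive semidefinite singular measure. If two differences of convex functions coincide on a set, their first and second derivatives coincide almost everywhere on that set.

**(F2)** If $\varphi_v$ is convex and $S$ is a Borel set of points where it is twice differentiable, then $\gamma(\nabla\varphi_v(S))=\int_Sj_v\,d\gamma$. This is the area formula.

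**(F3)** If $\mu=f\gamma$ is a probability measure with $f$ bounded, there is a finite convex $\varphi$ with $(\nabla\varphi)_\sharp\gamma=\mu$ and $(\nabla\varphi^*)_\sharp\mu=\gamma$. Here $\varphi^*$ is the Legendre transform. The Gaussian Jacobian of $\nabla\varphi$ is $1/f(\nabla\varphi)$, $\gamma$-almost everywhere. That of $\nabla\varphi^*$ is $f$, $\mu$-almost everywhere.

**(F4)** For finite convex $\varphi_1,\varphi_2$ and Borel $S$, the Lebesgue measures of the subdifferential images satisfy $|\partial\varphi_1(S)|\le|\partial(\varphi_1+\varphi_2)(S)|$.

**(F5)** Let $\bar\Phi$ be the standard normal tail function. In any dimension, if $\gamma(S)\ge\bar\Phi(\sigma)$, then the open $g$-neighborhood of $S$ has measure at least $\bar\Phi(\sigma-g)$ (Borell, 1975).

### B.2. An elementary matrix inequality

For $x>0$, the function $x-1-\log x$ is at least $x/2-1$ and at least $(x-1)^2/(2\max\{x,1\})$. Applying these bounds to the eigenvalues of $A$, and writing $E=E(A,\xi)$, gives
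$$A\preceq2(1+E)I,\qquad \|A-I\|_{\rm HS}^2+|\xi|^2\le4E(1+E).\tag{7}$$

### B.3. Stability of subsolutions

**Proposition B.1.** *Subsolutions are preserved by adding constants, by maxima of two functions, by $P_h$, and by increasing limits that are bounded in $L^2(\gamma)$.*

*Proof.* Constants are immediate, and maxima follow from (F1).

For $Q\succ0$ and $\xi\in\mathbb R^d$, let
$$\mathcal L_{Q,\xi}v=\mathcal Lv+\operatorname{tr}\big((Q-I)\nabla^2v\big)-\xi\cdot\nabla v.$$
We have $\log\det A=\inf_Q[\operatorname{tr}(QA)-d-\log\det Q]$ and $-|g|^2/2=\inf_\xi[|\xi|^2/2-\xi\cdot g]$. Hence, for convex $\varphi_v$,
$$\log j_v=\inf_{Q,\xi}\big[\mathcal L_{Q,\xi}v+E(Q,\xi)\big].$$
By (F1), the singular part of the distribution $\mathcal L_{Q,\xi}v$ is nonnegative. So $j_v\ge a$ almost everywhere if and only if, for all $Q$ and $\xi$,
$$\mathcal L_{Q,\xi}v+E(Q,\xi)\ge\log a\quad\text{in distributions}.\tag{8}$$

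An increasing $L^2(\gamma)$-bounded sequence of convex functions has a convex limit that is finite almost everywhere, hence everywhere. The convergence is then locally uniform, so (8) passes to the limit.

Finally, $\nabla P_h=e^{-h}P_h\nabla$ gives $\nabla^2P_hv\succeq-e^{-2h}I$, so $\varphi_{P_hv}$ is convex. It also gives
$$\mathcal L_{Q,\xi}P_h=P_h\mathcal L_{Q_h,\xi_h},\qquad Q_h=I+e^{-2h}(Q-I),\quad\xi_h=e^{-h}\xi.$$
By convexity, $E(Q_h,\xi_h)\le E(Q,\xi)$. Testing (8) for $(Q_h,\xi_h)$ against the kernel of $P_h$ therefore proves (8) for $P_hv$. Cutoffs justify this test, because $v\in L^2(\gamma)$ and the kernel is a Gaussian density of variance less than one. ∎

### B.4. Growth of the potential

**Proposition B.2.** *Under the hypotheses of Theorem 3.1, $\varphi_u(x)\ge(1-o(1))|x|^2/2$ as $|x|\to\infty$.*

The rate of convergence may depend on $d$. It does not enter any estimate.

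*Proof.* Since $\mu$ has full support, $\varphi_u^*$ is finite. Fix $\varepsilon\in(0,1)$ and $0\ne z\in\partial\varphi_u^*(y)$. If $y'$ lies in the ball of radius $\varepsilon$ around $y+z/|z|$ and $z'\in\partial\varphi_u^*(y')$, monotonicity gives
$$(1+\varepsilon)|z'|\ge z'\cdot(y'-y)\ge z\cdot(y'-y)\ge(1-\varepsilon)|z|.$$
By (F3) and $\mu\ge\gamma/b$,
$$\gamma\Big\{z':|z'|\ge\tfrac{1-\varepsilon}{1+\varepsilon}|z|\Big\}\ge c_{d,\varepsilon,b}\,e^{-(|y|+2)^2/2}.$$
Comparing Gaussian tails and letting $\varepsilon\downarrow0$ gives $|z|\le(1+o(1))|y|$. Thus $\varphi_u^*(y)\le(1+o(1))|y|^2/2$. Taking Legendre transforms proves the claim. ∎

## C. Proofs of the theoretical results

### C.1. Proof of Proposition 2.1

**Upper bound.** By (2), it suffices to treat $\mu=f\gamma$ with $f\le1+\beta$. For $\Lambda=1$, take $F$ to be the identity. Otherwise let $t=1/\Lambda$, take $\varphi$ from (F3), and put
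$$\chi=t|x|^2/2+(1-t)\varphi^*.$$
This function is $t$-strongly convex. Hence $F=\nabla\chi^*$ is defined everywhere, is $\Lambda$-Lipschitz, and satisfies $F(\nabla\chi(x))=x$ wherever $\chi$ is differentiable.

The logarithm of the Gaussian Jacobian is concave in the potential. So the Gaussian Jacobian of $\nabla\chi$ is at least $f^{1-t}$, $\mu$-almost everywhere. By (F2), every Borel set $S$ satisfies
$$F_\sharp\gamma(S)\ge\int_Sf^{1-t}\,d\gamma\ge(1+\beta)^{-t}\mu(S).$$
Therefore $\mathrm{TV}(\mu,F_\sharp\gamma)\le1-(1+\beta)^{-1/\Lambda}$.

**Lower bound.** Fix $0<k<\log(1+\beta)$ and a large integer $n$. For $i\ge n$, define $\pi_i,\theta_i,g_i,w_i$ by
$$\pi_i=\bar\Phi(\theta_i)=\frac1{i\log i\log\log i},\qquad g_i=\frac{k}{\theta_i},\qquad w_i=\pi_i\prod_{n\le l<i}(1-\pi_l).$$
All asymptotics below are as $n\to\infty$, uniformly in $i\ge n$. We have
$$\theta_i\sim\sqrt{2\log i},\qquad w_i=i^{-1+o(1)},\qquad \sum_{n\le l<i}\pi_l\theta_l=o(\theta_i).$$
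Since $\sum_i\pi_i=\infty$, we can choose $n'$ with $\sum_{i=n}^{n'}w_i\ge1-1/n$. In the space with coordinates $x_n,\dots,x_{n'}$, let
$$S_i=\{x:\ x_i\ge\theta_i+g_i,\ \ x_l\le\theta_l-g_i\ \text{ for }n\le l<i\}.$$
For $l<i$, coordinate $l$ shows that $\operatorname{dist}(S_l,S_i)\ge g_l+g_i$.

The relation $(\log\bar\Phi)'(\theta)\sim-\theta$ gives
$$\bar\Phi(\theta_i+g_i)=(e^{-k}+o(1))\pi_i,\qquad\bar\Phi(\theta_l-g_i)=\pi_l\big(1+O(\theta_l/\theta_i)\big).$$
Hence $\gamma(S_i)=(e^{-k}+o(1))w_i$. Let $\mu$ be $\gamma$ conditioned on $\bigcup_iS_i$. Then $\mu(S_i)=(1+o(1))w_i$, and $\mu\le(1+\beta)\gamma$ for large $n$.

Let $G'$ be $\Lambda$-Lipschitz, with any latent dimension. Put $B_i=G'^{-1}(S_i)$ and $v_i=\min\{\gamma(B_i),\mu(S_i)\}$, so that
$$1-\mathrm{TV}(\mu,G'_\sharp\gamma)\le\sum_iv_i.$$
Indices with $v_i<w_i/\log i$ contribute at most $1/\log n$. For every other index, $v_i=i^{-1+o(1)}$, so $v_i=\bar\Phi(\sigma_i)$ with $\sigma_i\sim\theta_i$. By (F5), the open $g_i/\Lambda$-neighborhood of $B_i$ then has measure at least $(e^{k/\Lambda}+o(1))v_i$. These neighborhoods are disjoint. Thus $\sum_iv_i\le e^{-k/\Lambda}+o(1)$, uniformly in $G'$.

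In (1), take $G$ to be the identity and $p=(1-1/n)\mu+\gamma/n$. Then $p$ and $\gamma$ are $(\beta,\infty)$-aligned. Letting $n\to\infty$ and then $k\uparrow\log(1+\beta)$ proves statement 1. Statement 2 follows by letting $\beta\to\infty$. ∎

### C.2. Proof of Proposition 4.1

**Construction.** Put $\lambda=\tau-1+\log a>0$. For $h\in(0,1]$, define
$$v_0=u,\qquad v_{k+1}=\max\{u,\ P_hv_k-\lambda h\}.$$
This sequence increases, and its terms are subsolutions by Proposition B.1.

We first bound it in $L^2(\gamma)$. The form $\mathcal Q_h(g_1,g_2)=h^{-1}\int g_1(g_2-P_hg_2)\,d\gamma$ is symmetric. The Hermite expansion gives
$$\tfrac12\operatorname{Var}_\gamma(g)\le\mathcal Q_h(g,g)\le\int|\nabla g|^2d\gamma.$$
Let $w=v_k-u\ge0$. Where $w>0$, we have $v_k=P_hv_{k-1}-\lambda h\le P_hv_k-\lambda h$. Multiplying by $w$ and integrating gives $\mathcal Q_h(w,w+u)+\lambda\int w\,d\gamma\le0$. By Cauchy–Schwarz,
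$$\tfrac12\mathcal Q_h(w,w)+\lambda\int w\,d\gamma\le\tfrac12\int|\nabla u|^2d\gamma.$$
This bounds the mean and variance of $w$, uniformly in $k$ and $h$.

The limit $\psi^h=\lim_kv_k$ is therefore a subsolution, and $\psi^h=\max\{u,P_h\psi^h-\lambda h\}$. By induction on $k$, it is the least $v\ge u$ satisfying $v\ge P_hv-\lambda h$. The function $\psi^{h/2}$ satisfies these inequalities, so $\psi^{h/2}\ge\psi^h$.

Let $\psi=\psi_\tau$ be the increasing limit along $h=2^{-n}$. It is a subsolution, and the convergence holds both locally uniformly and in $L^2(\gamma)$. Every iterate decreases in $\lambda$, so $\Omega_\tau$ decreases in $\tau$.

**Statements 1–3.** For a nonnegative $\eta\in C_c^\infty$,
$$\int\psi^h\,\frac{P_h\eta-\eta}{h}\,d\gamma\le\lambda\int\eta\,d\gamma.$$
If $\eta$ is supported in the open set $\Omega_\tau$, equality holds for small $h$. Passing to the limit gives $\mathcal L\psi\le\lambda$ in distributions, with equality on $\Omega_\tau$.

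The singular part of the Hessian of $\psi$ is positive semidefinite and has nonpositive trace, so it vanishes. Statement 1 now follows from the choice of $\lambda$. Statement 2 follows from (4), (7) and $j_\psi\ge a$. Statement 3 follows from (F1).

**Statement 4.** The gradient and Hessian of $\psi$ are bounded, so $\int\mathcal L\psi\,d\gamma=0$.

Take smooth compactly supported cutoffs $0\le\eta_n\uparrow1$ with $\|\nabla\eta_n\|_\infty\to0$. By (F1), the pointwise expression $\mathcal Lu$ satisfies
$$\int\eta_n\mathcal Lu\,d\gamma\le-\int\nabla\eta_n\cdot\nabla u\,d\gamma\longrightarrow0.$$
Since $\mathcal Lu\ge\log a$, Fatou's lemma gives $\int\mathcal Lu\,d\gamma\le0$. Therefore
$$\int H\,d\gamma\le\int H_\psi\,d\gamma=1-\log a\le\tau_0.$$
The two integrands agree almost everywhere outside $\Omega_\tau$, and $H_\psi=\tau$ on $\Omega_\tau$. This gives $\int_{\Omega_\tau}H\,d\gamma\le\tau\gamma(\Omega_\tau)$. ∎

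### C.3. Proof of Proposition 4.2

Write $\psi=\psi_\tau$ and $\Omega=\Omega_\tau$. We extrapolate from $\psi$ through $u$:
$$w=u-s(\psi-u),\qquad\varphi_w=(1+s)\varphi_u-s\varphi_\psi.$$

**Step 1: the contact set.** Since $\nabla\psi$ is bounded, Proposition B.2 shows that $\varphi_w$ grows superlinearly. Let $\hat\varphi$ be its convex envelope, and let $\Gamma=\{\hat\varphi=\varphi_w\}$. For every $y$, the function $\varphi_w(x)-y\cdot x$ attains its minimum. Hence $\partial\hat\varphi(\Gamma)=\mathbb R^d$.

We have $\hat\varphi+s\varphi_\psi\le(1+s)\varphi_u$, with equality on $\Gamma$. For a Borel null set $S\subseteq\Gamma$, (F4) therefore gives
$$|\partial\hat\varphi(S)|\le|\partial(\hat\varphi+s\varphi_\psi)(S)|\le(1+s)^d|\partial\varphi_u(S)|=0.$$
The last equality holds because $\mu(\partial\varphi_u(S))=\gamma(S)=0$ by (F3), and $\mu$ has a positive density.

We may thus discard null subsets of $\Gamma$. By (F1) and (F2), $\int_\Gamma j_w\,d\gamma=1$, and $\nabla^2\varphi_w\succeq0$ almost everywhere on $\Gamma$. Outside $\Omega$ we have $j_w=j$ almost everywhere. Using (5),
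$$\int_{\Gamma\cap\Omega}j_w\,d\gamma\ \ge\ 1-\int_{\Omega^c}j\,d\gamma=\int_\Omega j\,d\gamma.\tag{9}$$

**Step 2: the Jacobian deficit.** At almost every point, define
$$A=\nabla^2\varphi_u,\qquad Z=A^{-1/2}\,\nabla^2(\psi-u)\,A^{-1/2},\qquad\zeta=\nabla(\psi-u).$$
Whenever $I+\sigma Z\succ0$, expanding the definition of the Gaussian Jacobian gives
$$\log j_{u+\sigma(\psi-u)}=\log j+\sigma(\operatorname{tr}Z-T\cdot\zeta)-E(I+\sigma Z,\sigma\zeta).$$
Add the identity for $\sigma=-s$ to $s$ times the identity for $\sigma=1$. The linear terms cancel. On $\Gamma\cap\{j_w>0\}$ we obtain $j_w=j\,(j/a)^se^{-D}$, where
$$D=E(I-sZ,s\zeta)+s\big[E(I+Z,\zeta)+\log(j_\psi/a)\big].$$
All three terms are nonnegative, the last because $\psi$ is a subsolution. Set $D=\infty$ at the remaining points.

Since $(j/a)^s\le e^{sK}$, inequality (9) yields
$$\int_\Omega j\,(1-e^{-D})\,d\gamma\le(1-e^{-sK})\int_\Omega j\,d\gamma\le sK\int_\Omega j\,d\gamma.$$
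As $1-e^{-1}>1/2$, it follows that
$$\int_{\Omega\cap\{D>1\}}j\,d\gamma\le2sK\int_\Omega j\,d\gamma.$$

**Step 3: small deficit implies (6).** On $\Omega$ we have $H_\psi=\tau$, so (4) gives
$$\tau-H=\big[\operatorname{tr}((A-I)Z)+\nabla u\cdot\zeta\big]+\big[E(I+Z,\zeta)+\log(j_\psi/a)\big]-\log(j/a).$$
Suppose that $D\le1$. Then the second bracket lies in $[0,1/s]$. Applying (7) to $(A,\nabla u)$ and to $(I-sZ,s\zeta)$ gives
$$\|A-I\|_{\rm HS}^2+|\nabla u|^2\le4H^2,\qquad\|Z\|_{\rm HS}^2+|\zeta|^2\le8/s^2.$$
By Cauchy–Schwarz, the first bracket has absolute value at most $6H/s$. Finally, $0\le\log(j/a)\le K$ and $H\ge1$. These bounds give (6). ∎

### C.4. Proof of Theorem 3.1

Let $m(\tau)=\gamma(\Omega_\tau)$, and define $r$ by (3), with $c\le1$ to be chosen. For $N>\tau_0$, put
$$M=\int H\min\{H,N\}^{r-1}d\gamma,\qquad W=\int_{\tau_0}^N\tau^{r-1}m(\tau)\,d\tau.$$
Both quantities are finite.

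**Step 1: a lower bound on $W$.** Statements 3 and 4 of Proposition 4.1 give $\int_{\{H>\tau\}}H\,d\gamma\le\tau m(\tau)$. Multiply by $(r-1)\tau^{r-2}$ and integrate over $[\tau_0,N]$. Since $\int H\,d\gamma\le\tau_0$, we obtain
$$M\le\tau_0^r+(r-1)W.\tag{10}$$

**Step 2: an upper bound on $W$.** We claim that
$$W\le C_0K\sqrt R\,M\tag{11}$$
for a universal $C_0\ge1$ that does not depend on $c\le1$.

Apply Proposition 4.2 with $s=1/(4K)$. At least half of the $j\gamma$-mass of $\Omega_\tau$ then lies where $|\tau-H|\le28KH$. Hence
$$a\,m(\tau)\le\int_{\Omega_\tau}j\,d\gamma\le2b\,\gamma\{|\tau-H|\le28KH\}.\tag{12}$$

Suppose first that $K\le1$. For fixed $x$, the condition in (12) restricts $\tau$ to an interval of length $56KH(x)$. Integrating gives
$$W\le112\,RK\,(1+28K)^{r-1}M.$$
Here $(1+28K)^{r-1}\le e^{28}$ and $R\le\sqrt{eR}$, which proves (11).

Now suppose that $K>1$. Apply Proposition 4.2 again, with $s=1/(K\sqrt R)$. Where (6) holds, $\tau\le8K\sqrt R\,H$. By (12), the rest of $\Omega_\tau$ has Gaussian measure at most
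$$\frac{2}{a\sqrt R}\int_{\Omega_\tau}j\,d\gamma\le4\sqrt R\,\gamma\{\tau\le29KH\}.$$
Thus
$$m(\tau)\le\gamma\{\tau\le8K\sqrt R\,H\}+4\sqrt R\,\gamma\{\tau\le29KH\}.$$
For $1\le\theta\le29K\sqrt R$ we have $\theta^{r-1}\le e^{\theta(r-1)}\le e^{29}$, and so
$$\int_0^N\tau^{r-1}\gamma\{\tau\le\theta H\}\,d\tau=\frac1r\int\min\{\theta H,N\}^r\,d\gamma\le\theta^rM\le e^{29}\theta M.$$
Therefore $W\le124\,e^{29}K\sqrt R\,M$, which proves (11).

**Step 3: absorption.** Choose $c=1/(2C_0)$. Then (10) and (11) give $M\le\tau_0^r+M/2$. Letting $N\to\infty$,
$$\int H^r\,d\gamma\le2\tau_0^r,\qquad\int_{\tau_0}^\infty\tau^{r-1}m(\tau)\,d\tau\le2C_0K\sqrt R\,\tau_0^r.\tag{13}$$

**Statement 2.** Let $\tau\ge2\tau_0$. Since $m$ is nonincreasing, restricting the second integral in (13) to $[\tau/2,\tau]$ gives
$$m(\tau)\le2C_0K\sqrt R\,\Big(\frac{2\tau_0}{\tau}\Big)^r\le\Big(\frac{CR}{2\tau}\Big)^r.\tag{14}$$
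The last step uses $r\ge1$ and $(2+K)\max\{1,2C_0K\sqrt R\}=O(R)$.

For $\Lambda\ge4\tau_0$, take $F=F_{\Lambda/2}$ and apply Proposition 4.1. For smaller $\Lambda$, the claimed bound is at least $1$ once $C\ge8$, so the identity map suffices.

**Statement 1.** By (4) and (7), $\|\nabla T-I\|_{\rm HS}\le2H$ almost everywhere. The norm bound follows from (13).

It remains to show that this pointwise derivative is a weak derivative. By Proposition 4.1, (7), (13) and (14),
$$\int\|\nabla F_\tau-I\|_{\rm HS}^r\,d\gamma\le2^r\Big(\int H^r\,d\gamma+\tau^rm(\tau)\Big)$$
stays bounded as $\tau\to\infty$. Also,
$$\int|F_\tau-T|\,d\gamma\le\sqrt{2\tau}\,m(\tau)+\|\nabla u\|_{L^2(\gamma)}\sqrt{m(\tau)}\longrightarrow0.$$
Since $r>1$, weak compactness gives $T\in W^{1,r}_{\rm loc}$. ∎

### C.5. Proof of Proposition 3.3

**A splitting step.** Suppose that a smooth function has constant diagonal Hessian $A$ on a bounded open set $U$. Let $A=\theta A'+(1-\theta)A''$, where $0<\theta<1$ and $A',A''$ differ only in the $i$-th diagonal entry.

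Add the function $\eta(x)\,\ell^{-2}g(\ell x_i)$. Here $\eta\in C_c^\infty(U;[0,1])$ equals $1$ on most of $U$. The function $g$ is smooth and periodic, and $g''$ takes values between $A''_{ii}-A_{ii}$ and $A'_{ii}-A_{ii}$. It equals the latter on an interval occupying nearly a fraction $\theta$ of the period.

The added Hessian is $\eta\,g''(\ell x_i)\,e_ie_i^\top+O(1/\ell)$, with no error term where $\eta$ is locally constant. For large $\ell$:

- the perturbation is arbitrarily small in $C^1$;
- the new Hessian stays arbitrarily close to the segment $[A',A'']$;
- the new Hessian equals $A'$ on an open set of measure nearly $\theta|U|$.

**The staircase.** Choose $1<k<1+\beta$ with $r'>(k+1)/(k-1)$. For $1<h<k$, let $A_n=\operatorname{diag}(h^n,h^{-n})$. We pass from $A_n$ to $A_{n+1}$ by two splittings:
$$A_n=\theta_1\operatorname{diag}(h^{n+1},h^{-n})+(1-\theta_1)\operatorname{diag}(h^n/k,h^{-n}),\qquad\theta_1=\frac{k-1}{hk-1},$$
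$$\operatorname{diag}(h^{n+1},h^{-n})=\theta_2A_{n+1}+(1-\theta_2)\operatorname{diag}(h^{n+1},kh^{-n-1}),\qquad\theta_2=\frac{k-h}{k-1}.$$
Every matrix on these two segments is positive definite, has determinant in $[1/k,k]$, and has first entry at least $h^n/k$.

At $h=1$, the product $\theta_1\theta_2$ equals $1$ and has derivative $-(k+1)/(k-1)$. We may therefore fix $h$ near $1$ and $\vartheta$ with $h^{-r'}<\vartheta<\theta_1\theta_2$.

Start from $\phi_0=|x|^2/2$ and the unit disc $U_0$. Iterating the splittings gives smooth functions $\phi_n$ and nested open sets $U_n$ such that $|U_n|=\vartheta^n|U_0|$, $\nabla^2\phi_n=A_n$ on $U_n$, and $\phi_{n+1}=\phi_n$ outside $U_n$. Choose the errors at each step small enough that:

- all Hessians are positive definite, and $\partial_{11}\phi_{n+1}\ge h^n/(2k)$ on $U_n$;
- $\phi_n$ converges in $C^1$ to a convex function $\phi$;
- the Gaussian Jacobian of every $\nabla\phi_n$ lies in $[(1+\beta)^{-1},1+\beta]$.

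The last condition can be met because $k<1+\beta$, and $\nabla\phi_n-x$ is uniformly small and supported in $U_0$.

Each $\nabla\phi_n$ is a diffeomorphism, so $(\nabla\phi_n)_\sharp\gamma_2$ is $(\beta,\beta)$-aligned with $\gamma_2$. This property passes to the weak limit $\mu=(\nabla\phi)_\sharp\gamma_2$, whose Brenier map is $T=\nabla\phi$.

Since $|U_n|\to0$, (F1) gives $\|\nabla T\|_{\rm HS}\ge h^n/(2k)$ almost everywhere on $U_n$. Hence $\int\|\nabla T\|_{\rm HS}^{r'}\,d\gamma_2$ is at least a positive constant times $(\vartheta h^{r'})^n$ for every $n$. Since $\vartheta h^{r'}>1$, the integral is infinite. ∎
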